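# Robust Wasserstein inference in the plane: influence function and limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Wasserstein distance $W^{(\lambda)}$ is the transport distance for the Euclidean cost truncated at $2\lambda$. Estimators that minimize it are consistent, but their influence function has been missing. We find it for bivariate data whose law has a positive Lipschitz density $\rho$ on a compact convex set. First, we prove that the Kantorovich potential between the sample and its law is asymptotically linear in the data: multiplied by a constant times $\sqrt{\log n}$, it solves a Neumann problem with conductivity $\sqrt\rho$. Second, we show that the distance fluctuates on the scale $(n\log n)^{-1/2}$, with a weighted chi-squared limit. Third, in regular, correctly specified models supported on the given set, we prove that the minimum distance estimator is root-$n$ asymptotically normal. Its influence function is explicit and bounded, and it controls the effect of $O(\sqrt n)$ arbitrary outliers. Fourth, both limit laws are the same for all $\lambda\gg(\log n)^{-1/4}$, including data-driven choices and the classical distance $W_1$.

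## 1 Introduction

### 1.1 Related literature

Minimum Kantorovich estimators fit a parametric model by minimizing a Wasserstein distance to the empirical measure [6, 8]. Mukherjee et al. [19] proposed truncating the transport cost to limit the effect of outliers; see [21] for a related approach. Ma, Liu, La Vecchia and Lerasle [18] studied the resulting distance $W^{(\lambda)}$. They proved concentration inequalities for it, and the existence and consistency of the minimum robust Wasserstein estimator (MRWE). They also noted that the usual efficiency criteria for a tuning constant cannot be applied, because no influence function is available.

On the line, $W_1$ is an $L^1$ distance between distribution functions. This gives limit laws for the distance [11] and for the estimator [7, 8]. The plane is different. By the theorem of Ajtai, Komlós and Tusnády [1], the distance between a uniform sample and its law has order $\sqrt{\log n/n}$, and every length scale between $n^{-1/2}$ and $1$ contributes to it. The triangle inequality passes the same rate to the estimator. To our knowledge, neither a better rate for general regular models nor a limit law for this distance was known.

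For the quadratic cost, the linearization proposed in [10] and justified in [2] has led to fine results, including limit laws for the cost [13] and for the potentials [14]. For the cost $|x-y|$, first-order asymptotics were obtained only recently, by Armegioiu, Goldman, Grotto and Trevisan [3]; see also [16]. First-order asymptotics do not suffice for inference. As we shall see, a parameter change of order $n^{-1/2}$ alters the objective by a fraction of order $1/\log n$ of its value.

### 1.2 Contributions

The cost $|x-y|$ has no linearization at the origin, and the gradient of its Kantorovich potential has length one almost everywhere. We show that averaging over many scales nevertheless produces a linear response. For a positive Lipschitz density on a compact convex planar set we obtain:

- a linear approximation of the potential, valid also under arbitrary perturbations of mass $O(n^{-1/2})$ within the set (Theorem 3.1);
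- the limit law of $W^{(\lambda)}$, and of $W_1$, between the sample and its law (Theorem 3.2);
- the influence function and the normal limit of the MRWE in regular models supported on the set, with a bound on the effect of $O(\sqrt n)$ outliers (Theorem 4.3).

The last two results require $\lambda\gg(\log n)^{-1/4}$.

Several ideas in the proof come from elsewhere. Cell problems and renormalization across scales are central to quantitative homogenization [4, 5], and appear near matching problems in [3, 22]. Our regularity step is an improvement of flatness in the spirit of Savin [24]. Our comparison of two solutions adapts the monotonicity and div–curl method of Murat and Tartar [20]. Lemma A.6 is a first-order statement, and in view of [3] we claim no priority for its limiting equation or constant. What is new is the analysis beyond first order.

## 2 Optimal transport

### 2.1 Classical and robust transport

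Let $W^{(\lambda)}$ be the transport distance for the metric $\min\{|x-y|,2\lambda\}$, with $W^{(\infty)}=W_1$. For a signed measure $\nu$ of total mass zero put
$$\|\nu\|_{(\lambda)}=\sup\Big\{\int\psi\,d\nu:\ \psi\text{ is 1-Lipschitz},\ \sup\psi-\inf\psi\le2\lambda\Big\}.$$
By duality, $W^{(\lambda)}(\mu,\mu')=\|\mu-\mu'\|_{(\lambda)}$ [18, Theorem 2.1]. A maximizer for $\lambda=\infty$ is called a *potential* of $\nu$.

### 2.2 The planar setting

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^2$ is compact and convex with nonempty interior. The law $\mu$ on $\mathcal X$ has a Lipschitz density $\rho$ with $\min_{\mathcal X}\rho>0$.

For $h\in L^2(\mathcal X)$ with $\int h=0$, let $\Phi=\mathcal Gh$ be the weak solution of
$$-\operatorname{div}(\sqrt\rho\,\nabla\Phi)=h\ \text{ in }\mathcal X,\qquad \partial_{\rm n}\Phi=0\ \text{ on }\partial\mathcal X,\qquad\int\Phi\,d\mu=0. \tag{1}$$
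On a convex domain with Lipschitz coefficients, $\|\mathcal Gh\|_{H^2}\le C\|h\|_{L^2}$ [15, Theorem 3.2.1.3]. In particular $\mathcal Gh$ is $\frac12$-Hölder continuous.

For a finite signed measure $\nu$ on $\mathcal X$ of mass zero, define $\mathcal G\nu\in L^2$ by $\int h\,\mathcal G\nu=\int\mathcal Gh\,d\nu$ and $\int\mathcal G\nu\,d\mu=0$.

One universal constant enters the results.

**Lemma 2.2.** There is a smooth, positive, radial, strictly concave function $u$ on the open unit disk, tending to zero at the boundary, with $u^2\det D^2u=(2\pi)^{-2}$. Near the boundary $|\nabla u|\asymp u^{-1/3}$. The inverse Hessian of $u$ is bounded, and its derivatives up to order three are bounded by a constant times a power of $1/u$.

We set
$$a_\star=-\partial_1^2u(0)=\frac1{2\pi u(0)},\qquad a_n=a_\star\sqrt{\tfrac12\log n}.$$

## 3 The robust Wasserstein distance between a sample and its law

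Let $\hat\mu_n$ be the empirical measure of $n$ independent points with law $\mu$, and let $\mathbb G_n=\sqrt n(\hat\mu_n-\mu)$.

### 3.1 Linearization of the potential

**Theorem 3.1.** Let Assumption 2.1 hold. Let $f_n$ be a random signed measure on $\mathcal X$, with mass zero and total variation at most $K$, that depends on the sample in any way. Let $\psi_n$ be a measurable choice of potential of $\mathbb G_n+f_n$, with $\int\psi_n\,d\mu=0$. Then, for constants $c,C>0$ depending only on $\mathcal X,\rho,K$,
$$\mathrm E\,\big\|a_n\psi_n-\mathcal G(\mathbb G_n+f_n)\big\|_{L^2(\mathcal X)}\le C(\log n)^{-c}.$$
Moreover, $\sup_{\mathcal X}|\psi_n|=O_P((\log n)^{-1/4})$.

The measure $f_n$ will represent both a change of parameter and the outliers. The last assertion leads to the following condition on the tuning parameter $\lambda_n\in(0,\infty]$, which may be random:
$$\lambda_n(\log n)^{1/4}\to\infty\quad\text{in probability}. \tag{2}$$
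Under (2), with probability tending to one, $\psi_n$ is also a maximizer for $\|\mathbb G_n+f_n\|_{(\lambda_n)}$.

### 3.2 The limit law

Let $(\kappa_k,\mathsf e_k)_{k\ge1}$ be the eigenvalues and orthonormal eigenfunctions of $h\mapsto\mathcal G(\rho h)$ on the centered functions in $L^2(\mu)$. We have $\sum\kappa_k^2=\int\|\mathcal G(\delta_x-\mu)\|^2_{L^2(\mu)}\,d\mu(x)<\infty$.

**Theorem 3.2.** Under Assumption 2.1 and condition (2),
$$a_n\sqrt n\,\big\{W^{(\lambda_n)}(\hat\mu_n,\mu)-\mathrm EW_1(\hat\mu_n,\mu)\big\}\ \Rightarrow\ \frac12\sum_{k\ge1}\kappa_k(N_k^2-1),$$
where the $N_k$ are independent standard normal variables.

The fluctuations are thus smaller, by a factor $\sqrt{\log n}$, than the scale in the assumption-free inequalities of [18].

## 4 Inference via minimum $W^{(\lambda)}$ estimation

### 4.1 Estimation method

Let $\{\mu_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^{d_\theta}$, be a family of laws on $\mathcal X$. Suppose that $\mu=\mu_{\theta_\star}$ for an interior point $\theta_\star$.

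**Assumption 4.1.** There are $\gamma>0$ and $\dot\rho\in L^2(\mathcal X;\mathbb R^{d_\theta})$, with linearly independent components, such that
$$\|\mu_{\theta_\star+h}-\mu-(h\cdot\dot\rho)\,dx\|_{\rm TV}=O(|h|^{1+\gamma})\quad\text{as }h\to0.$$

**Assumption 4.2.** For every $\epsilon>0$, $\inf_{|\theta-\theta_\star|\ge\epsilon}W_1(\mu_\theta,\mu)>0$.

We use the $O\cup I$ framework of [18]. The observations $X_1,\dots,X_n$ are obtained from an i.i.d. sample from $\mu$ by replacing the points indexed by $O$ with arbitrary points of $\mathbb R^2$. Both $O$ and the new points may depend on the sample, and $I$ is the complement of $O$.

Let $\tilde\mu_n$ be the empirical measure of the observations. An MRWE is a measurable $\hat\theta_n$ such that
$$W^{(\lambda_n)}(\tilde\mu_n,\mu_{\hat\theta_n})\le\inf_{\theta\in\Theta}W^{(\lambda_n)}(\tilde\mu_n,\mu_\theta)+o_P\big((n\log n)^{-1/2}\big).$$

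### 4.2 Statistical guarantees

Define
$$\Phi=\mathcal G\dot\rho,\qquad A=\Big(\int_{\mathcal X}\sqrt\rho\;\nabla\Phi_k\cdot\nabla\Phi_l\Big)_{k,l},\qquad \mathrm{IF}=A^{-1}\Phi.$$
The matrix $A$ is positive definite, and $\mathrm{IF}$ is continuous and bounded on $\mathcal X$.

**Theorem 4.3 (Influence function of the MRWE).** Let Assumptions 2.1, 4.1, 4.2 and condition (2) hold, and let $|O|\le K\sqrt n$ for a fixed $K$. Then
$$\hat\theta_n-\theta_\star=\frac1n\sum_{i\in I}\mathrm{IF}(X_i)+\Delta_n+o_P(n^{-1/2}),\qquad|\Delta_n|\le\frac{|O|}n\,\sup_{\mathcal X}|\mathrm{IF}|.$$
If the outliers lie in $\mathcal X$, one can take $\Delta_n=n^{-1}\sum_{i\in O}\mathrm{IF}(X_i)$. If $|O|=o_P(\sqrt n)$, then
$$\sqrt n(\hat\theta_n-\theta_\star)\Rightarrow\mathcal N\Big(0,\int\mathrm{IF}\,\mathrm{IF}^{\top}d\mu\Big).$$

We add two comments.

(i) Since $\int\mathrm{IF}\,\dot\rho^\top$ is the identity matrix, the Cramér–Rao bound is attained exactly when the span of the scores $\dot\rho_k/\rho$ is invariant under $h\mapsto\mathcal G(\rho h)$.

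(ii) Take the density $1+\theta y$ on the unit square, where $y=x_1-\frac12$, and $\theta_\star=0$. Then $\mathrm{IF}=15y-20y^3$. The asymptotic variance is $85/7$ and the efficiency is $84/85$.

## 5 Choice of $\lambda$

Under the assumptions above and for clean data, truncation costs no asymptotic efficiency relative to $W_1$. Any selection rule satisfying (2) can be applied to the data used for estimation without changing the limit law. For the same reason, efficiency at the model cannot discriminate between values of $\lambda$ in this range.

We do not claim that the exponent $1/4$ in (2) is sharp, and the error in Theorem 3.1 is only bounded by a power of $1/\log n$. The results do not cover unbounded supports, translation families, higher dimensions, or the simulation-based estimator of [18].

# Appendix: Proofs

The proof of Theorem 3.1 has three stages.

1. Sections A.2–A.5 study $L_t(z)$, the mean cost of carrying a flux $z$ through the fluctuations of the sample at all scales below a level $t$. They show that $L_t$ is very nearly quadratic close to $z=0$.
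2. Sections A.6–A.7 deduce that the optimal flux and the gradient of the potential are nearly proportional after local averaging. The error is still too large.
3. Section A.8 shows that the remaining error is essentially odd under local reflections of the noise, so that it averages out.

## A.1 Conventions and tools

Let $T=\frac12\log n$ be large, and let $M$ be the least power of two above $\exp((\log T)^2)$. Put
$$g=\frac{\log M}{T},\qquad\ell_t=e^{tT}.$$
Thus $\ell_1=\sqrt n$ and $\ell_{t+g}=M\ell_t$. A *level* is a multiple of $g$, and a *level-$t$ square* is a square of the grid $\ell_t\mathbb Z^2$.

We write $\langle v\rangle_Q$ for the average over $Q$. The operator $\mathsf P_t$ replaces a field by its averages over level-$t$ squares. A *slope field* is a curl-free vector field $p$ with $|p|\le1$. The disk of radius $r$ about the origin is $B_r$.

A quantity is *negligible*, written $o_*$, if it is $O(M^{-c})$ for some $c>0$. This is preserved under multiplication by powers of $T$. Gaussian tails beyond $c\log T$ standard deviations are negligible. We write $x\preceq y$ if $x\le(\log T)^Cy$.

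A random signed measure $\nu$ has *variance at most $v$* if $\mathrm E(\int\phi\,d\nu)^2\le v\int\phi^2$ for all bounded, compactly supported $\phi$.

**Proof of Lemma 2.2.** With $\varrho$ the radius and $\omega=-u'$, the equation is $\omega\omega'=\varrho/(2\pi u)^2$. Writing $u=U(\varrho^2)$ turns it into
$$U'(s)=-\frac1{4\pi}\Big(\int_0^1U(s\tau)^{-2}d\tau\Big)^{1/2}.$$
By contraction this has a local analytic solution with $U(0)=1$. It continues while $u>0$. As $\omega$ increases, $u$ vanishes at a finite radius $R$, and $R^{-1}u(R\,\cdot)$ solves the same equation on the unit disk.

Near the boundary, $d(\omega^3)/du=-3\varrho/(2\pi u)^2$ gives $\omega\asymp u^{-1/3}$. The eigenvalues of $-D^2u$ are $\omega'$ and $\omega/\varrho$. The remaining bounds follow from the equation and its derivative. ∎

**Lemma A.1.** Let $\nu$ have variance at most $v$ on a square $D$ of side $\ell$, and let $0<\epsilon<\ell/2$. With $\Delta$ the Neumann Laplacian of $D$, put
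$$R_1=\nabla(-\Delta)^{-1}e^{\epsilon^2\Delta}\nu,\qquad R_2=\int_0^{\epsilon^2}\nabla e^{s\Delta}\nu\,ds,$$
extended by zero. Then $\nu-\langle\nu\rangle_D1_D=-\operatorname{div}(R_1+R_2)$, and
$$\mathrm E\langle|R_1|^2\rangle_D\le Cv\log(\ell/\epsilon),\qquad\int|R_2|\le C\epsilon|\nu|(D).$$
Consequently,
$$\mathrm E\sup\Big\{\int\eta\,d\nu:|\nabla\eta|\le1,\ |\eta|\le\ell\Big\}\le C|D|\sqrt{v\log(\ell/\epsilon)}+C\epsilon\,\mathrm E|\nu|(D).$$

*Proof.* Expand $R_1$ in the cosine basis. For $R_2$ use $\|\nabla e^{s\Delta}\|_{L^1\to L^1}\le Cs^{-1/2}$. ∎

**Lemma A.2.** Let $\phi$ be a smooth random function on a square torus. Suppose that each $\nabla\phi(x)$ is centered Gaussian with $\mathrm E|\nabla\phi(x)|^2\le v$, where $T^{-C}\le v\le T^C$, and that $\mathrm E\langle|\nabla^2\phi|^2\rangle\le T^C\ell^{-2}$. Then there is $\tilde\phi$ with
$$|\nabla\tilde\phi|\le C_0\sqrt v\log T,\qquad|\nabla^2\tilde\phi|\le T^CM/\ell,\qquad\mathrm E\langle|\nabla\tilde\phi-\nabla\phi|^2\rangle=o_*.$$
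The same holds on $\mathbb R^2$, with integrals for averages, if $\phi$ is supported in $\mathcal X$.

*Proof.* Lipschitz truncation [12, §6.6.3] gives, for each $h>0$, a $C_0h$-Lipschitz function equal to $\phi$ outside a set of area at most $Ch^{-1}\int|\nabla\phi|1_{\{|\nabla\phi|>h/2\}}$. Take $h=\sqrt v\log T$ and mollify at scale $\ell/M$. ∎

## A.2 A multiscale representation of the Poisson process

Call the level-$g$ squares *cells*; they have side $M$. The *data* are a white noise $\mathsf W$ on $\mathbb R^2\times\mathbb R$ and, independently for each cell $\mathsf c$, i.i.d. uniform points $Y_{\mathsf c,i}$ in $\mathsf c$.

Fix a radial $\varphi\in C_c^\infty(B_{1/4})$ with $\int|\nabla\varphi|^2=1/(2\pi)$, and set
$$U_{s,t}(x)=\frac1{\sqrt T}\int_{sT}^{tT}\!\!\int\varphi\big(e^{-\tau}(x-y)\big)\mathsf W(dy\,d\tau),\qquad G_{s,t}=\nabla U_{s,t},\qquad\zeta_{s,t}=-\sqrt T\operatorname{div}G_{s,t}.$$
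The spectral density of $\zeta_{s,t}$ is $\int_{sT}^{tT}|e^\tau k|^4|\hat\varphi(e^\tau k)|^2d\tau\le1$, and $\zeta=\zeta_{-\infty,\infty}$ is a standard white noise. Also
$$G_{s,t}(x)\sim\mathcal N\Big(0,\frac{t-s}{4\pi}\mathrm{Id}\Big),\qquad\mathrm E|\nabla G_{s,t}|^2\le C\ell_s^{-2},\qquad\mathrm E\,U_{s,t}^2\le C\ell_t^2.$$

The measure
$$\nu^0=\sum_{\mathsf c}\sum_{i\le M^2}\delta_{Y_{\mathsf c,i}}-dx+(\mathsf P_g-1)\zeta_{0,2g}$$
has bounded variance and mass zero in each cell. Apply Lemma A.1 to it in each cell, with $\epsilon=1/M$, and define
$$F_t=T^{-1/2}R_1+G_{0,t}\qquad(t\ge2g).$$
These fields have the following properties.

- The value $F_t(x)$ depends only on the data *of scale at most $t$* (the points, and $\mathsf W$ on $\{\tau\le tT\}$) located within $\ell_t$ of $x$.
- We have $F_{t'}=F_t+G_{t,t'}$, with independent summands.
- The construction commutes with the symmetries of the grid of cells.
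- We have $\mathrm E\langle F_t\rangle_{\mathsf c}=0$ and $\mathrm E\langle|F_t|^2\rangle_{\mathsf c}\le Ct$. Hence $\mathrm E|\mathsf P_{t+g}F_t|^2=o_*$ for $t\le1$.

**Lemma A.3.** There is a unit Poisson process $\Pi$ such that, for $t\ge2g$,
$$\Pi-dx=-\operatorname{div}(\sqrt TF_t+R_2)+\zeta_{t,\infty}+\nu.$$
Here $\mathrm E\langle|R_2|\rangle_{\mathsf c}\le C/M$, the variance of $\nu$ is negligible, and $\mathrm E|\nu|(\mathsf c)\le C|\mathsf c|$.

*Proof.* Let $N_{\mathsf c}$ be the Poisson$(M^2)$ quantile transform of $\zeta(\mathsf c)$, and keep the first $N_{\mathsf c}$ points of each cell. Then $\nu$ is the sum of four terms.

1. The signed sum of $\delta_{Y_{\mathsf c,i}}-M^{-2}1_{\mathsf c}$ over $i$ between $M^2$ and $N_{\mathsf c}$. Its variance is at most $1/M$.
2. The sum $\sum_{\mathsf c}(N_{\mathsf c}-M^2-\zeta(\mathsf c))M^{-2}1_{\mathsf c}$. Its coefficients are independent and centered. The Berry–Esseen theorem and bounded standardized fourth moments give $\mathrm E(N_{\mathsf c}-M^2-\zeta(\mathsf c))^2\le CM^{2-c}$.
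3. The term $\mathsf P_g\zeta_{-\infty,0}$. The spectral density of $\zeta_{-\infty,0}$ is at most $C\min(1,|k|^2)$, and translating $\mathsf P_g\phi$ by at most $1$ changes it in squared $L^2$ norm by at most $C\|\phi\|_2^2/M$. So the variance is $O(1/M)$.
4. The term $(\mathsf P_g-1)\zeta_{2g,\infty}$. The spectral density of $\zeta_{2g,\infty}$ is at most $C(M^2|k|)^{-2}$, and $\|(\mathsf P_g-1)\phi\|_{\dot H^{-1}}\le CM\|\phi\|_2$. So the variance is $O(M^{-2})$.

Each term has bounded mean total variation per unit area. ∎

## A.3 The cell problem

Let $\mathbb T_t$ be the torus of side $\ell_{t+g}$. Repeating the data of one level-$(t+g)$ square periodically defines the fields above on $\mathbb T_t$. Set
$$\mathsf L_t(z)=\inf_\beta\langle|z+F_t+\nabla^\perp\beta|\rangle=\max_p\langle p\cdot(z+F_t)\rangle,\qquad L_t=\mathrm E\,\mathsf L_t.$$
Here $\beta$ runs over smooth periodic functions and $p$ over periodic slope fields; the equality is $L^1$–$L^\infty$ duality. The function $L_t$ is convex, 1-Lipschitz and invariant under the symmetries of the square, and
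$$|z|\le L_t(z)\le\sqrt{|z|^2+Ct}. \tag{3}$$

Put $L_t^*(q)=\sup_{|z|\le T^3}\{q\cdot z-L_t(z)\}$. This function is convex, $T^3$-Lipschitz, and nonpositive on the unit disk. By (3), it equals the Legendre transform of $L_t$ for $|q|\le1-T^{-2}$.

**Lemma A.4.** Let $2g\le t\le t'\le1$ be levels and $Q$ a level-$(t+g)$ square in $\mathbb R^2$ or $\mathbb T_{t'}$. There is a random variable $\mathcal E_Q\ge0$ with negligible mean such that
$$\langle p\cdot(z+F_t)\rangle_Q\le L_t(z)+\mathcal E_Q, \tag{4}$$
$$L_t(\langle j\rangle_Q)\le(1+o_*)\langle|j|\rangle_Q+\mathcal E_Q. \tag{5}$$
These hold simultaneously for all $z\in\mathbb R^2$, all slope fields $p$ on $Q$, and all integrable $j$ with $\operatorname{div}(j-F_{t'})=0$ in $Q$.

*Proof.* **Step 1: Reduction to a finite set.** Put $\vartheta=M^{-1/200}$ and $\mathcal Z=\vartheta\mathbb Z^2\cap B_{2/\vartheta}$, a set of $O(\vartheta^{-4})$ points. If $|q|\le1$, $|z|>1/\vartheta$ and $z'=z/(\vartheta|z|)$, then (3) gives
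$$q\cdot z-L_t(z)\le q\cdot z'-L_t(z')+C\vartheta.$$
Also (3) implies (5) when $|\langle j\rangle_Q|>1/\vartheta$. It is therefore enough to treat $z\in\mathcal Z$ in (4), and $|\langle j\rangle_Q-z|\le\vartheta$ with $z\in\mathcal Z$ in (5).

**Step 2: Near-optimizers with small potentials.** Let $\ell$ be the side of $Q$ and $\tilde F$ the periodic field built from the data in $Q$. Fix $z\in\mathcal Z$. Let $\mathcal A(v)$ be either $-\langle|z+\tilde F+v|\rangle$ on fields $v=\nabla^\perp\beta$, or $\langle v\cdot(z+\tilde F)\rangle$ on slope fields. Let $\hat v$ list the real Fourier coefficients of $v$ with index $0<|k|\le N:=\vartheta^{-15}$. Define
$$\Psi(y)=\sup_v\{\mathcal A(v)-\vartheta^{50}|\hat v|^2+y\cdot\hat v\}.$$
By strong concavity in $\hat v$, the gradient $\nabla\Psi$ is $\vartheta^{-50}$-Lipschitz, and $\hat v\to\nabla\Psi(0)$ along maximizing sequences for $y=0$.

The data split into $M^2$ independent blocks, each affecting $\tilde F$ on a fraction $O(M^{-2})$ of $Q$. By the Efron–Stein inequality, $\Psi(y)$ and $\mathsf L_t(z)$ have variance $O(M^{-2})$. A difference quotient with step $\vartheta^{25}M^{-1/2}$ then gives $\operatorname{Var}\partial_i\Psi(0)\le C\vartheta^{-50}/M$. Invariance under translations by $\ell_t\mathbb Z^2$ gives $\mathrm E\nabla\Psi(0)=0$, because $N<M$. Thus $\mathrm E|\nabla\Psi(0)|^2\le C\vartheta^{120}$.

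Near-maximizers satisfy $\langle|v|\rangle\le C(1+|z|+\langle|\tilde F|\rangle)$, with or without the penalty. So the penalty changes the optimal value by $O(\vartheta^{18})$ in mean.

Split a mean-zero periodic function $\alpha$ by a smooth Fourier cutoff at $N$. The low part is bounded by $C\ell N|\widehat{\nabla\alpha}|$. The high part has norm at most $C(\ell/N)\|\nabla\alpha\|$, both in $L^1$ and in $L^\infty$. We obtain competitors $\beta_z$ and $p_z=q_z+\nabla\phi_z$ with
$$\mathrm E(\langle|\beta_z|\rangle+\|\phi_z\|_\infty)\le C\vartheta^{14}\ell.$$
Outside an event of probability $C\vartheta^5$, the following holds for every $z\in\mathcal Z$: both competitors have value within $\vartheta^5$ of $L_t(z)$, and $\langle|\beta_z|\rangle+\|\phi_z\|_\infty\le\vartheta^5\ell$. On the exceptional event, (4) and (5) hold with $\mathcal E_Q=C+\langle|F_t|\rangle_Q$.

**Step 3: Testing.** Take a cutoff $\chi$ that vanishes within $\ell_t$ of $\partial Q$, equals one beyond distance $\vartheta^2\ell$, and has $|\nabla\chi|\le C/(\vartheta^2\ell)$. Then $\chi\tilde F=\chi F_t$. Below, the boundary layer contributes $O(\vartheta)$ in mean, uniformly in $z\in\mathcal Z$.

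Inequality (4) follows from
$$\langle\chi p\cdot(z+\tilde F+\nabla^\perp\beta_z)\rangle\le L_t(z)+\vartheta^5,\qquad|\langle\chi p\cdot\nabla^\perp\beta_z\rangle|=|\langle\beta_z\,p\cdot\nabla^\perp\chi\rangle|\le C\vartheta^3.$$

For (5), note that $|q_z+\nabla(\chi\phi_z)|\le1+C\vartheta^3$. Hence
$$(1+C\vartheta^3)\langle|j|\rangle\ge q_z\cdot\langle j\rangle+\langle\nabla(\chi\phi_z)\cdot F_t\rangle+\langle\nabla(\chi\phi_z)\cdot G_{t,t'}\rangle.$$
Since $\mathrm E|\langle\tilde F\rangle|=o_*$, the first two terms add up to $L_t(z)$, with an error of negligible mean. Given the data of scale at most $t$, the last term is centered Gaussian with variance at most $\|\chi\phi_z\|_2^2/|Q|^2\le\vartheta^{10}$. The sum of its absolute values over $\mathcal Z$ has mean $O(\vartheta)$. ∎

## A.4 Two inequalities across scales

**Lemma A.5.** Let $2g\le t<t'\le1$ be levels with $s=t'-t\ge4g$. Let $B$ be symmetric with eigenvalues in $[1/b,b]$, where $b\le T$. Let $\Gamma\sim\mathcal N(0,s\Sigma_B)$, where
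$$\Sigma_B=\frac1{4\pi^2}\int_{S^1}\frac{\omega\otimes\omega}{(\omega\cdot B\omega)^2}\,d\omega,\qquad\text{so that}\qquad\mathrm E\,\Gamma\cdot B\Gamma=\frac s{2\pi\sqrt{\det B}}.$$
There are numbers $d_t=d_t(t',z)$ with $\sum_td_t^2\le2$ such that
$$L_{t'}(z)\le\mathrm EL_t(z+B\Gamma)+Cb^2\sqrt g\,d_t+o_*. \tag{6}$$
If $|q|+2C_0b\sqrt s\log T\le1$, then
$$L^*_{t'}(q)\le\mathrm EL_t^*(q+\Gamma)-\mathrm E\,\Gamma\cdot B\Gamma+Cbg. \tag{7}$$

*Proof.* Work on $\mathbb T_{t'}$. Let $\phi$ be the periodic solution of $\operatorname{div}(B\nabla\phi)=\operatorname{div}G_{t,t'}$. The covariance of $\nabla\phi(x)$ is a Riemann sum for $s\Sigma_B$ with relative mesh $O(1/M)$, so it equals $s\Sigma_B+o_*$.

Let $p$ be optimal for $\mathsf L_{t'}(z)$ and put $\mathcal K=B\nabla\phi$. The field $\mathcal K-G_{t,t'}$ is divergence-free with mean zero, so it is orthogonal to $p$. Apply (4) on each square, at $z+\mathsf P_{t+g}\mathcal K$, and then Jensen's inequality:
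$$L_{t'}(z)\le\mathrm E\langle L_t(z+\mathcal K)\rangle+\mathrm E\langle p\cdot(\mathcal K-\mathsf P_{t+g}\mathcal K)\rangle+o_*.$$
In root mean square, $\mathcal K-\mathsf P_{t-g}\mathcal K$ is negligible, and $\mathcal K-\mathsf P_{t+g}\mathcal K$ is at most $Cb^2\sqrt g$. Indeed, the scales above $t+2g$ contribute negligibly to the latter. This gives (6) with
$$d_t^2=\mathrm E\langle|\mathsf P_{t-g}p-\mathsf P_{t+g}p|^2\rangle.$$
The bound on $\sum d_t^2$ follows from orthogonality of martingale differences.

For (7), define $\phi$ using $G_{t+3g,t'}$ instead, and take $\tilde\phi$ from Lemma A.2. Then $\nabla\tilde\phi$ oscillates negligibly on level-$(t+g)$ squares. For $|z|\le T^3$, let $j=z+F_{t'}+\nabla^\perp\beta$ be optimal up to $1/M$. By (5) and Fenchel's inequality,
$$L_{t'}(z)\ge\mathrm E\big\langle(q+\nabla\tilde\phi)\cdot j-L_t^*(q+\nabla\tilde\phi)\big\rangle-o_*.$$
We have $\mathrm E\langle q\cdot j\rangle=q\cdot z$ and $\langle\nabla\tilde\phi\cdot j\rangle=\langle\nabla\tilde\phi\cdot F_{t'}\rangle$. Now $\tilde\phi$ can be replaced by $\phi$ at negligible cost. By independence, $\mathrm E\langle\nabla\phi\cdot F_{t'}\rangle=\mathrm E\langle\nabla\phi\cdot B\nabla\phi\rangle$.

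Maximizing over $z$ gives (7) with $s-3g$ in place of $s$ and with error $o_*$. Jensen's inequality restores $s$ at cost $Cbg$. ∎

## A.5 Regularity of the effective cost

Put $V_t^*=-\sqrt t\,u$ on the unit disk, and let $V_t$ be its Legendre transform. By Lemma 2.2, $V_t$ is smooth and radial for $t>0$, $V_t(z)\ge|z|$, and
$$\partial_tV=\frac{\sqrt{\det D^2V}}{4\pi},\qquad\partial_tV^*=-\frac1{4\pi\sqrt{\det D^2V^*}},\qquad D^2V_1(0)=a_\star^{-1}\mathrm{Id}. \tag{8}$$

**Lemma A.6.** For some $c_1>0$, $|L_t(z)-V_t(z)|\le CT^{-c_1}$ for $|z|\le1$ and all levels $t\in[1/2,1]$.

*Proof.* Put $\epsilon=T^{-c_1}$. We show that $L_t\le V_t+C\epsilon$ on $\mathbb R^2$ and $L_t^*\le V_t^*+C\epsilon$ on the unit disk. The second inequality gives the lower bound on $L_t$ by duality.

By (3), both hold for $t\le2\epsilon^2$. For every $t$, the first holds if $|z|\ge1/\epsilon$, and the second if $u(q)\le\epsilon$. Within distance $\epsilon^C$ of the remaining regions, and for $t\ge\epsilon^2$, the derivatives of $V$ and $V^*$ up to order three and their inverse Hessians are bounded by $\epsilon^{-C}$.

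Advance in steps of length $s\asymp T^{-1/4}$. Use (6) with $B=(D^2V_t(z))^{-1}$ and (7) with $B=D^2V_t^*(q)$. By Taylor's formula and (8),
$$\mathrm EV_t(z+B\Gamma)=V_{t+s}(z)+O(\epsilon^{-C}s^{3/2}),$$
$$\mathrm EV_t^*(q+\Gamma)-\mathrm E\,\Gamma\cdot B\Gamma=V^*_{t+s}(q)+O(\epsilon^{-C}s^{3/2}).$$
Here the expectations are restricted to the indicated neighborhoods, whose complements contribute negligibly in (6) and (7). The accumulated error is at most $\epsilon^{-C}(\sqrt s+\sqrt g/s)$, which is below $\epsilon$ when $c_1$ is small. ∎

**Proposition A.7.** Let $r=T^{-1/6}$ and $\sigma=r^2/(\log T)^8$. There is a deterministic $a=a_\star+O(T^{-c})$ such that
$$0\le L_t(z)+L_t^*(z/a)-|z|^2/a\preceq T^{-5/6}$$
for $|z|\le r/8$ and all levels $t\in[1-\sigma,1]$.

*Proof.* In this proof $r$ varies in $[T^{-1/6},T^{-c}]$, and $\sigma=r^2/(\log T)^8$. For $a\in[a_\star/2,2a_\star]$ and a constant $b_0$, put
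$$e_t(z)=L_t(z)-\frac{|z|^2}{2a}-\frac t{4\pi a}-b_0,\qquad\underline e_t(z)=\inf_{|y|\le T^3}\Big\{e_t(y)+\frac{|z-y|^2}{2a}\Big\}.$$
The quantity to be bounded is $e_t-\underline e_t$. Call $r$ *flat* if, for some $a$ and $b_0$,
$$|e_t(z)|\le r^{7/2}\qquad\text{for }|z|\le r\text{ and levels }t\in[1-r^2,1].$$
Assume that $r$ is flat. The function minimized in $\underline e_t$ is convex, so $|\underline e_t|\le r^{7/2}$ on $B_{r/2}$ as well.

**Step 1: Two solutions of the heat equation.** Let $H_s$ be convolution with $\mathcal N(0,\frac s{4\pi}\mathrm{Id})$. Let $N=\lfloor(\log T)^2\rfloor$ and, for $0\le k\le N$,
$$I_k=[1-(2N-2k+1)\sigma,\ 1-(2N-2k)\sigma],\qquad r_k=\frac r4-2k\sqrt\sigma\log T\ge\frac r8.$$
For $k\ge1$ and $t'\in I_k$, let $h_k^+(t',\cdot)$ be the average of $H_{t'-t}(e_t1_{B_{r/2}})$ over the levels $t\in I_{k-1}$. Define $h_k^-$ in the same way from $\underline e_t$.

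Average (6) and (7), with $B=a\,\mathrm{Id}$, over these levels. The average of $d_t$ is at most $C\sqrt{g/\sigma}$. Therefore, at the levels in $I_k$ and on $B_{r/4}$,
$$h_k^--D\le\underline e\le e\le h_k^++D,\qquad D=Cg/\sqrt\sigma. \tag{9}$$
Also $|\nabla h_k^\pm|\le Cr^{7/2}/\sqrt\sigma$. Put $\eta=D+r^7/\sigma$. Since $r\ge T^{-1/6}$, we have $\eta\preceq r^5$.

**Step 2: The two solutions approach each other.** Let $w_k\le2r^{7/2}$ be the supremum of $h_k^+-h_k^-$ on $I_k\times B_{r_k}$. We claim that
$$w_{k+1}\le(1-c)w_k+C\eta. \tag{10}$$
Put $w=w_k+C_2\eta$. Fix a level in $I_k$ and a ball of radius $C_1\sqrt w$ inside $B_{r_k}$. The constant $C_1$ is large, and $C_2$ is chosen afterwards. By (9) and the gradient bound, there is $m$ such that on this ball
$$m\le\underline e\le e\le m+w',\qquad w'=\big(1+CC_1/\sqrt{C_2}\big)w.$$

We show that $e-\underline e\le\frac34w'$ on a fraction of the ball that does not depend on $C_2$. This is clear if $\underline e\ge m+w'/4$ throughout the concentric ball of radius $\sqrt{w'}$.

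Otherwise take $z$ in that smaller ball with $\underline e(z)<m+w'/4$. The convex function $y\mapsto e(y)+|z-y|^2/(2a)$ exceeds its value at $z$ on the circle $|y-z|=2\sqrt{aw'}$. Its minimizer $y$ is therefore inside this circle, and $e(y)<m+w'/4$. Next, $e+|\cdot-y|^2/(2a)$ is convex with oscillation $O(w')$ within distance $\sqrt{w'}$ of $y$. So $e$ is $O(\sqrt{w'})$-Lipschitz within half that distance, and $e\le m+w'/2$ within distance $c\sqrt{w'}$ of $y$.

For $C_2$ large, the average of $e-\underline e$ over every such ball is thus at most $(1-c)w$. Now $h_{k+1}^+-h_{k+1}^-$ is an average of $e-\underline e$ against Gaussian kernels of variance comparable to $\sigma$. Apart from negligible tails, these kernels vary by a factor $1+o(1)$ on the balls, because $w/\sigma\preceq r^{3/2}$. This proves (10).

After $N$ iterations we obtain, at the levels in $[1-\sigma,1]$ and on $B_{r/8}$,
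$$e-\underline e\preceq r^5,\qquad|e-h_N^+|\preceq r^5. \tag{11}$$

**Step 3: Iteration in $r$.** The function $h_N^+$ solves $\partial_th=\Delta h/(8\pi)$ and has the symmetries of the square. Let $r'=r^{4/3}$. For $|z|\le r'$ and $1-r'^2\le t\le1$, Taylor's formula gives
$$h_N^+(t,z)=b_1+b_2\Big(\frac{|z|^2}2+\frac t{4\pi}\Big)+O\Big(\frac{r^{7/2}r'^4}{\sigma^2}\Big),\qquad|b_2|\preceq r^{3/2}.$$
The remainder is $\preceq r^{29/6}$, whereas $r'^{7/2}=r^{28/6}$. So $r'$ is flat, with $1/a$ replaced by $1/a+b_2$.

By Lemma A.6, (8) and Taylor's formula, $r=T^{-(3/4)^k/6}$ is flat with $a=a_\star$ for a large fixed $k$. After $k$ iterations we reach $r=T^{-1/6}$, where (11) is the assertion. ∎

## A.6 A flux for the sample

We return to Theorem 3.1. Put $\xi=T^{-1/2}(\mathbb G_n+f_n)$, extend $\psi_n$ to a 1-Lipschitz function on $\mathbb R^2$, and let $p=\nabla\psi_n$.

A *box* is a square of the grid $M^{-1}\mathbb Z^2$ contained in $\mathcal X$. Let $w$ equal $\min\sqrt\rho$ on each box, and zero outside the boxes. Give each box an independent copy of the data of A.2, pulled back by $x\mapsto\sqrt n\,wx$. We keep the names $F_t$, $G_{s,t}$ and $\mathsf P_t$. A level-$t$ square now has side comparable to $\ell_t/\sqrt n$.

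Let $t_\star$ be the largest level not exceeding $1$, and $t_1=t_\star-4g$. A *top square* is a level-$(t_1+g)$ square contained in its box; its side is $O(M^{-3})$. The union $\mathcal X'$ of the top squares satisfies $|\mathcal X\setminus\mathcal X'|=o_*$.

**Lemma A.8.** The data can be coupled with $(\mathbb G_n,f_n)$ so that there is a random field
$$j=\Xi+\nabla^\perp\beta,\qquad\Xi=wF_{t_\star}+Z,\qquad\beta\in C_c^\infty(\mathbb R^2),$$
with the following properties.

(a) $Z$ is supported within $2M^{-2}$ of $\mathcal X$, $\mathrm E\int|Z|^2\le Cg$, and $\mathrm E\|\nabla Z\|_\infty^2\le M^C$.

(b) $\mathrm E\sup_{|\nabla\phi|\le1}|\int\phi\,d\xi-\int\nabla\phi\cdot j|=o_*$.

(c) $\mathrm E\int(|j|-p\cdot j)=o_*$ and $\mathrm E\int|j|\le C$.

*Proof.* Superpose the processes of Lemma A.3 in the boxes with an independent Poisson process of intensity $n(\rho-w^2)$. Add or delete points at random to obtain exactly $n$ points.

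Write $H=wF_{t_\star}$. Let a bar denote two successive convolutions with a radial mollifier at scale $M^{-2}$. For a 1-Lipschitz $\phi$, the function $\eta=\phi-\bar\phi$ is 2-Lipschitz and $|\eta|\le2M^{-2}$. We claim that
$$\mathrm E\sup_\phi\Big|\int\eta\,d\xi-\int\nabla\eta\cdot H\Big|=o_*. \tag{12}$$

Take a smooth cutoff $\chi$ supported in the interiors of the boxes, equal to one beyond distance $M^{-2}$ from their boundaries, with $|\nabla^k\chi|\le CM^{2k}$ for $k=1,2$. Both $\chi\eta$ and $(1-\chi)\eta$ are $C$-Lipschitz. On $\mathcal X$ the latter is supported in a union of squares of side $M^{-2}$ with total area $O(1/M)$. It contributes negligibly, by Lemma A.1 and Cauchy–Schwarz.

For $\chi\eta$ use Lemma A.3 in each box. The errors are of two kinds.

- The term $\nu$, the centered superposed points, and the centered added or deleted points have negligible variance after normalization. Lemma A.1 with $\epsilon=1/n$ disposes of them.
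- The perturbation $f_n$, the multiple of $\mu$ caused by the Poisson total, and $\zeta_{t_\star,\infty}$ have normalized mean total variation $O(M)$. They are negligible because $|\eta|\le2M^{-2}$.

The flux $R_2$ is negligible too. This proves (12).

Each Fourier transform value of $\xi$ has second moment $O(1/T)$. After one mollification, $\xi$ therefore has mean squared $H^{-1}$ norm $O(g)$. It has mass zero and is supported in a convex neighborhood of $\mathcal X$. By Sobolev extension, Poincaré's inequality and Riesz representation, it is the negative divergence of a field supported there, with mean squared $L^2$ norm $O(g)$. Mollifying again gives $Z_0$ with $-\operatorname{div}Z_0=\bar\xi$.

Also $\mathrm E\int|\bar H|^2\le Cg$. Indeed, $G_{t_1,t_\star}$ has variance $O(g)$, while the mollification of $wF_{t_1}$ is negligible by finite range. Set $Z=Z_0-\bar H$. Then (a) holds, and (12) gives (b) for any $\beta$.

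By duality, choose $\beta$ measurably, from a countable dense set, so that
$$\int|j|\le\sup_{|\nabla\phi|\le1}\int\nabla\phi\cdot\Xi+\frac1M.$$
Then (c) follows from (b), the optimality of $\psi_n$, and $\mathrm E\int|\Xi|^2\le C$. ∎

## A.7 An energy estimate

From now on $r=T^{-1/6}$ and $\delta=T^{-5/6}=1/(rT)$, and $a,\sigma$ are as in Proposition A.7.

**Lemma A.9.** There is a level $t\in[1-\sigma,1-\sigma/2]$ such that the $\mathbb R^4$-valued field
$$X=\mathsf P_{t+g}\big(ap-G_{t,t_\star},\ j/w-G_{t,t_\star}\big)$$
satisfies
$$\mathrm E\int_{\mathcal X'}\min(|X|^2,r|X|)+\mathrm E\int_{\mathbb R^2\setminus\mathcal X'}|j|\preceq\delta.$$

*Proof.* By orthogonality, choose $t$ with $\mathrm E\int_{\mathcal X'}|\mathsf P_{t-g}p-\mathsf P_{t+g}p|^2\le Cg/\sigma$. Write $\mathsf P=\mathsf P_{t+g}$ and $G=G_{t,t_\star}$.

Let $\phi=\chi\,(\sqrt nw)^{-1}U_{t+3g,t_1}(\sqrt nwx)$ in each box, and take $\tilde\phi$ from Lemma A.2. Then $|\nabla\tilde\phi|\le r/32$, and $\nabla\tilde\phi$ oscillates negligibly on level-$(t+g)$ squares. Put
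$$y=\mathsf P\nabla\tilde\phi,\qquad z_0=\mathsf P(G+Z/w).$$
Both differ from $\mathsf PG$ by $O(g)$ in mean squared $L^2(\mathcal X')$ norm.

Let $\alpha,\alpha'$ be any random fields that are constant on level-$(t+g)$ squares and bounded by $r/32$. As in the proof of (6),
$$\mathrm E\int_{\mathcal X'}wp\cdot(G-\mathsf PG)\le Cg/\sqrt\sigma\preceq\delta.$$
Lemma A.8(c), the identity $\int p\cdot j=\int p\cdot\Xi$, and (4) give
$$\mathrm E\int|j|\le\mathrm E\int_{\mathcal X'}w\{L_t(z_0+\alpha)-\alpha\cdot\mathsf Pp\}+Cg/\sqrt\sigma.$$
Next apply (5), after subtracting the negligible field $Z-\mathsf PZ$ from $j$. With Fenchel's inequality this gives
$$\mathrm E\int_{\mathcal X'}|j|\ge\mathrm E\int_{\mathcal X'}\Big\{\frac{y+\alpha'}a\cdot\mathsf Pj-wL_t^*\Big(\frac{y+\alpha'}a\Big)\Big\}-o_*.$$
Finally, $\int\nabla\tilde\phi\cdot j=\int\nabla\tilde\phi\cdot\Xi$ and $\mathsf PF_t$ is negligible. Hence
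$$\mathrm E\int_{\mathcal X'}y\cdot\mathsf Pj\ge\mathrm E\int_{\mathcal X'}wy\cdot z_0-r\,\mathrm E\int_{\mathbb R^2\setminus\mathcal X'}|j|-o_*.$$

Let $\mathcal D(z,z')=L_t(z)+L_t^*(z'/a)-z\cdot z'/a$. Combining the last three displays yields
$$\mathrm E\int_{\mathcal X'}\frac wa\big\{\alpha\cdot(a\mathsf Pp-y)+\alpha'\cdot(\mathsf Pj/w-z_0)\big\}+\frac12\mathrm E\int_{\mathbb R^2\setminus\mathcal X'}|j|$$
$$\le\mathrm E\int_{\mathcal X'}w\Big\{\mathcal D(z_0+\alpha,y+\alpha')+\frac{\alpha\cdot\alpha'}a\Big\}+\frac{Cg}{\sqrt\sigma}. \tag{13}$$
For $z,z'\in B_{r/8}$ we have $\mathcal D\ge0$ and
$$\mathcal D(z,z')+\mathcal D(z',z)=\mathcal D(z,z)+\mathcal D(z',z')+|z-z'|^2/a.$$
If instead $|z_0+\alpha|>r/8$, then $|z_0-y|\ge r/16$, and we use that $\mathcal D(\cdot,z')$ is 2-Lipschitz. In both cases Proposition A.7 gives
$$\mathcal D(z_0+\alpha,y+\alpha')\le(\log T)^C\delta+C(|\alpha|^2+|\alpha'|^2)+C|z_0-y|^2/r.$$
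The integral of the last term has mean $O(g/r)\preceq\delta$.

Now optimize over $\alpha,\alpha'$ on each square in (13). Use that $\sup_{|\alpha|\le r/32}(\alpha\cdot x-C|\alpha|^2)$ is comparable to $\min(|x|^2,r|x|)$. Replacing $y$ and $z_0$ by $\mathsf PG$ finishes the proof. ∎

## A.8 Averaging by reflection

Lemma A.9 controls $j-awp$ with accuracy about $T^{-5/12}$. We need $o(T^{-1/2})$. We start with a deterministic fact.

**Lemma A.10.** On the unit square let $\alpha$ be 2-Lipschitz and $\beta\in W^{1,1}$. Let $\mathsf P$ average over subsquares of side $M^{-2}$. Suppose that $b\in\mathbb R^2$ and $\eta>0$ satisfy
$$\int(\nabla\alpha\cdot\nabla^\perp\beta)_-\le\eta^2,\qquad\|a\mathsf P\nabla\alpha+b\|_1+\|\mathsf P\nabla^\perp\beta-b\|_1\le\eta,\qquad\frac{1+\|\nabla\beta\|_1}M\le\min(\eta,\eta^2).$$
Then $|b|\le C\eta$.

*Proof.* Mollify at scale $1/M$ to get $\bar\alpha,\bar\beta$. On the central disk of radius $1/4$,
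$$\|a\nabla\bar\alpha+b\|_1+\|\nabla^\perp\bar\beta-b\|_1\le C\eta,\qquad\|\beta-\bar\beta\|_1\le C\|\nabla\beta\|_1/M.$$
By Fubini's theorem, choose a concentric circle of radius $\varrho\in[1/8,1/4]$ on which the same bounds hold, as well as $\oint|\nabla\beta|\le C\|\nabla\beta\|_1$.

By Stokes' formula, the integral of $\nabla\alpha\cdot\nabla^\perp\beta$ inside the circle equals $\oint\alpha\,d\beta$, suitably oriented. Replace $\alpha$ by $\bar\alpha$, integrate by parts, and replace $\beta$ by $\bar\beta$. The error is $O(\|\nabla\beta\|_1/M)$.

On the circle, $\bar\alpha$ and $\bar\beta$ differ from the corresponding affine functions by functions of total variation $O(\eta)$. Therefore
$$-\eta^2\le-\pi\varrho^2|b|^2/a+C(|b|\eta+\eta^2),$$
which proves the lemma. ∎

We also use a standard information bound. Suppose that $\omega_1,\dots,\omega_N,\mathcal H$ are independent and that $V$ takes at most $k$ values. The chain rule gives $\sum_iI(\omega_i;(V,\mathcal H))\le\log k$. By Pinsker's inequality,
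$$\frac1N\sum_id_{\rm TV}\big(\mathcal L(\omega_i,V,\mathcal H),\ \mathcal L(\omega_i)\otimes\mathcal L(V,\mathcal H)\big)\le\sqrt{\frac{\log k}N}. \tag{14}$$

**Proposition A.11.** With the sum running over the top squares,
$$\mathrm E\sum_Q\Big|\int_Q(j-awp)\Big|\preceq T^{-13/24}.$$

*Proof.* **Step 1: A quiet range of scales.** Put $\varepsilon=T^{-13/24}$, and let $m\asymp T^{-7/12}$ be a multiple of $g$. Then
$$\sqrt{\delta m/\sigma}+\delta/\sqrt m+\delta/r\preceq\varepsilon.$$
By Lemma A.9, $X$ is the sum of a field with mean squared $L^2$ norm $\preceq\delta$ and a field with mean $L^1$ norm $\preceq\delta/r$. Apply orthogonality to the first field over $c\sigma/m$ disjoint ranges of levels. We find $s\ge t+3g$ and $s'=s+m+g\le t_1-g$ such that $X^\circ=\mathsf P_{s'+g}X$ satisfies
$$\mathrm E\int_{\mathcal X'}|\mathsf P_{s-2g}X-X^\circ|\preceq\varepsilon,\qquad\mathrm E\int_{\mathcal X'}|X^\circ|1_{\{|X^\circ|>c_0\sqrt m\}}\preceq\varepsilon. \tag{15}$$
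Here $c_0$ is a small absolute constant, and the second bound follows from the same decomposition.

Let $S\subset\mathcal X'$ be a level-$s$ square with center $x_S$. "On average" will mean averaged over these squares, by area. Define:

- $\omega_S$: the data of scale at most $s'$ within $2\ell_{s'}$ of $x_S$, in the units of A.2;
- $\gamma_S=G_{s',t_\star}(x_S)$;
- $V_S$: the value of $X^\circ$ on $S$, rounded to the grid $M^{-1}\mathbb Z^4$, or a symbol $\dagger$ if $|X^\circ|>c_0\sqrt m$;
- $Y_S=(V_S,\gamma_S)$.

The squares $S$ inside one level-$(s'+g)$ square share the same $V_S$, which takes $O(M^4)$ values. They split into families of at least $cM^2$ squares with independent $\omega_S$. Apply (14), with $\mathcal H$ the noise of scale above $s'$.

Call a value $y=(x,\gamma)$ *regular* if $x\ne\dagger$ and the law of $\omega_S$ given $Y_S=y$ is within $1/10$ of its unconditional law in total variation. On average, the probability that $V_S\ne\dagger$ and $Y_S$ is not regular is then negligible.

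Set
$$\mathcal N_S=\big\langle|j|-p\cdot j+M^{-1}(1+|j|)+|G_{s',t_\star}-\gamma_S|+|Z-Z(x_S)|\big\rangle_S,$$
$$\mathcal R_S=\langle|\mathsf P_{s-2g}X-X^\circ|\rangle_S+\mathcal N_S+\sqrt{\mathcal N_S}.$$
On average $\mathrm E\mathcal N_S=o_*$ and $\mathrm E\mathcal R_S\preceq\varepsilon$.

On $S$ the field
$$\tilde j=\frac jw-(G_{s',t_\star}-\gamma_S)-\frac{Z-Z(x_S)}w$$
satisfies $\operatorname{div}(\tilde j-F_{s'})=0$. If $V_S\neq\dagger$, then, up to $C\mathcal R_S$ in averaged $L^1(S)$ norm,
$$\mathsf P_{s-2g}(ap,\tilde j)=V_S+\big(\gamma_S+\mathsf P_{s-2g}G_{t,s'},\ \gamma_S+\mathsf P_{s-2g}G_{t,s'}\big). \tag{16}$$

**Step 2: The error is odd.** For $y=(x,\gamma)$ with $x=(x_1,x_2)\in\mathbb R^2\times\mathbb R^2$, put
$$\Omega(y)=x_2-x_1,\qquad R(y)=\mathrm E[\mathcal R_S\mid Y_S=y].$$
Set $\Omega=0$ if $x=\dagger$. We claim that, for regular $y,y'$ with $|\gamma+\gamma'|\le c_0\sqrt m$,
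$$|\Omega(y)+\Omega(y')|\le C\{R(y)+R(y')\}. \tag{17}$$

Let $\mathcal A_y$ be the set of $\omega$ such that $\mathcal R_S\le10R(y)$ has positive probability given $(Y_S,\omega_S)=(y,\omega)$. By Markov's inequality and regularity, $\mathrm P(\omega_S\in\mathcal A_y)\ge4/5$.

Put
$$v=\gamma+\gamma'+\tfrac12(x_1+x_2+x_1'+x_2'),$$
so that $|v|\le3c_0\sqrt m$. Let $\tau_v$ be the Cameron–Martin shift of least norm that adds $v$ to $G_{s+g,s'}(x_S)$. Its norm is $|v|\sqrt{4\pi/m}$. For small $c_0$ it changes the law of $\omega_S$ by at most $1/10$ in total variation. It acts only on scales above $s+g$. Consequently it adds to $F_{s'}$ and to $G_{t,s'}$ a field equal to $v+O(1/M)$ on $S$.

Let $\iota$ be the point reflection about $x_S$, acting on vector fields by $k\mapsto-k(2x_S-\cdot)$. It preserves the law of $\omega_S$ and commutes with the construction in A.2. Since $4/5+7/10>1$, there is $\omega\in\mathcal A_y$ with $\iota\tau_v\omega\in\mathcal A_{y'}$.

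Choose a realization with values $(y,\omega)$ and one with values $(y',\iota\tau_v\omega)$, each obeying its bound on $\mathcal R_S$. Reflect the second, and call its fields $p',j',\tilde j'$. After reflection its data are $\tau_v\omega$. Hence $\tilde j-\tilde j'$ is divergence-free on $S$, up to a field of size $O(1/M)$.

By (16) and the choice of $v$, with $b=\frac12(\Omega(y)+\Omega(y'))$,
$$\mathsf P_{s-2g}\big(a(p-p'),\ \tilde j-\tilde j'\big)=(-b,b)$$
up to $C\{R(y)+R(y')\}$ in averaged $L^1$ norm. Moreover, since $|p|,|p'|\le1$,
$$(p-p')\cdot(j-j')\ge-(|j|-p\cdot j)-(|j'|-p'\cdot j').$$
Lemma A.10, rescaled to $S$ and with $\eta=C\{R(y)+R(y')\}$, gives (17).

**Step 3: Cancellation.** Fix a top square $Q$, and let $\mathsf s\in\{\pm1\}^2$ list the signs of the components of $\int_Q(j-awp)$. For $S\subset Q$ write
$$\gamma_S=\gamma_S^0+G_{t_1,t_\star}(x_S),\qquad\gamma_S^0=G_{s',t_1}(x_S).$$
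The second summand has variance $O(g)$, so it exceeds $c_0\sqrt m/2$ with negligible probability.

The variables $\gamma_S^0$ are symmetric, and they split into independent families of size at least $cM^2$. By (14), the laws of $(\mathsf s,\gamma_S^0)$ and $(\mathsf s,-\gamma_S^0)$ are, on average, at negligible distance in total variation. We can therefore couple two copies of the whole experiment so that $\mathsf s=\mathsf s'$ and $|\gamma_S+\gamma_S'|\le c_0\sqrt m$, except with a probability that is negligible on average.

Since $|\Omega|\le C\sqrt m$, inequality (17) gives, on average,
$$2\,\mathrm E[\mathsf s\cdot\Omega(Y_S)]\le C\,\mathrm E\mathcal R_S+C\sqrt m\,\mathrm P(V_S=\dagger)+o_*\preceq\varepsilon.$$
By (15), replacing $\Omega(Y_S)$ by $X_2^\circ-X_1^\circ=\mathsf P_{s'+g}(j/w-ap)$ costs $\preceq\varepsilon$ on average. Finally $|\int_Q(j-awp)|\le\mathsf s\cdot\int_Q(j-awp)$, and summation over $S$ and $Q$ ends the proof. ∎

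## A.9 Proofs of the theorems

**Proof of Theorem 3.1.** Let $\|\Phi\|_{H^2(\mathbb R^2)}\le1$, and let $\Phi_M$ be its mollification at scale $1/M$. Fourier estimates give
$$\|\nabla\Phi_M\|_\infty\le C\sqrt{\log M},\qquad\|\nabla^2\Phi_M\|_\infty\le CM,\qquad\|\Phi-\Phi_M\|_{H^{3/2}}\le CM^{-1/2}.$$
Point masses are uniformly bounded in $H^{-3/2}$, so $\mathrm E\|\mathbb G_n+f_n\|^2_{H^{-3/2}}\le C$.

On each top square, $\nabla\Phi_M$ oscillates negligibly and $w=\sqrt\rho+O(1/M)$. Lemmas A.8 and A.9 and Proposition A.11 therefore imply
$$\mathrm E\sup_{\|\Phi\|_{H^2}\le1}\Big|\int\Phi\,d\xi-a\int_{\mathcal X}\sqrt\rho\,\nabla\Phi\cdot\nabla\psi_n\Big|\preceq T^{-13/24}.$$
Take for $\Phi$ an extension of $\mathcal Gh$. By (1), the second integral is $\int h\psi_n$. Multiplying by $\sqrt T$ and taking the supremum over $h$ gives
$$\mathrm E\|a\sqrt T\psi_n-\mathcal G(\mathbb G_n+f_n)\|_{L^2}\preceq T^{-1/24}.$$
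The first assertion follows, since $a=a_\star+O(T^{-c})$ and $\mathrm E\|\mathcal G(\mathbb G_n+f_n)\|_{L^2}\le C$.

A centered 1-Lipschitz function on $\mathcal X$ satisfies $\|\psi\|_\infty\le C\|\psi\|_{L^2}^{1/2}$. This gives the second assertion. ∎

For Theorem 3.2 we need an $L^1$ Poincaré inequality of the type studied in [9]. We include a semigroup proof in the manner of [17].

**Lemma A.12.** Let $f$ be a bounded function of independent variables $X_1,\dots,X_n$. Let $\Delta_if$ be $f$ minus its value when $X_i$ is replaced by an independent copy $X_i'$, and let $\mathrm E'$ integrate over the copies. Then
$$\mathrm E|f-\mathrm Ef|\le\pi\,\mathrm E\Big(\sum_i\mathrm E'(\Delta_if)_+^2\Big)^{1/2}.$$

*Proof.* Let $P_\tau$ be the semigroup that resamples each coordinate with probability $1-e^{-\tau}$, and let $|h|\le1$. By the Dirichlet form identity and symmetry,
$$\operatorname{Cov}(f,h)=\int_0^\infty\sum_i\mathrm E[(\Delta_if)_+\,\Delta_iP_\tau h]\,d\tau.$$
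Fix the starting point $x$, and let $h_i$ be the conditional mean of $h$ at time $\tau$ given coordinate $i$. Then $\Delta_iP_\tau h=e^{-\tau}(h_i(x_i)-h_i(X_i'))$. By independence of the coordinates at time $\tau$,
$$1\ge\sum_i\operatorname{Var}h_i\ge e^{-\tau}(1-e^{-\tau})\sum_i\mathrm E'\big(h_i(x_i)-h_i(X_i')\big)^2.$$
Hence $\sum_i\mathrm E'(\Delta_iP_\tau h)^2\le(e^\tau-1)^{-1}$. Apply Cauchy–Schwarz, use $\int_0^\infty(e^\tau-1)^{-1/2}d\tau=\pi$, and take $h=\operatorname{sign}(f-\mathrm Ef)$. ∎

**Proof of Theorem 3.2.** By Theorem 3.1 and (2), it suffices to treat $W_1$. Put $\xi_k=\int\mathsf e_k\,d\mathbb G_n$, so that $\mathcal G\mathbb G_n=\sum_k\kappa_k\xi_k\mathsf e_k$. For fixed $N$ let
$$f=a_n\sqrt n\,W_1(\hat\mu_n,\mu)-\frac12\sum_{k\le N}\kappa_k\xi_k^2,\qquad v=a_n\psi_n-\sum_{k\le N}\kappa_k\xi_k\mathsf e_k,$$
where $\psi_n$ is the centered potential of $\mathbb G_n$.

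Using $\psi_n$ as a competitor for the resampled data gives
$$\Delta_if\le n^{-1/2}\{v(X_i)-v(X_i')\}+C_N/n.$$
By Lemma A.12,
$$\mathrm E|f-\mathrm Ef|\le\pi\,\mathrm E\big(\|v\|_{L^2(\hat\mu_n)}+\|v\|_{L^2(\mu)}\big)+o(1).$$
The two norms differ by at most $[v]_{C^{1/2}}W_1(\hat\mu_n,\mu)^{1/2}$. This tends to zero in mean, because $\mathrm EW_1(\hat\mu_n,\mu)\le C\sqrt{T/n}$ by Lemma A.1. Theorem 3.1 now yields
$$\limsup_n\mathrm E|f-\mathrm Ef|\le2\pi\Big(\sum_{k>N}\kappa_k^2\Big)^{1/2}.$$
Apply the central limit theorem to $(\xi_1,\dots,\xi_N)$ and let $N\to\infty$. ∎

**Proof of Theorem 4.3.** **Step 1: Moving the outliers into $\mathcal X$.** If the outliers lie in $\mathcal X$, let $\nu_n=n^{-1}\sum_{i\in O}\delta_{X_i}$. Otherwise, let $\nu_n$ be the image of this measure under an optimal plan from $\tilde\mu_n$ to $\mu_{\hat\theta_n}$. Let $\mathsf k$ be the cost of this move, and put
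$$\mu_n'=n^{-1}\sum_{i\in I}\delta_{X_i}+\nu_n.$$
The triangle inequality gives $W^{(\lambda_n)}(\tilde\mu_n,\mu_\theta)\le\mathsf k+W^{(\lambda_n)}(\mu_n',\mu_\theta)$ for all $\theta$. Equality holds at $\hat\theta_n$, by the choice of $\nu_n$. So $\hat\theta_n$ is also an MRWE for $\mu_n'$. Moreover $\sqrt n(\mu_n'-\mu)=\mathbb G_n+f_n$, where $f_n$ lives on $\mathcal X$ and has total variation at most $2K$.

**Step 2: Localization.** With probability tending to one, $\lambda_n\ge T^{-1/4}$. In that case $W^{(\lambda_n)}\ge cT^{-1/4}W_1$ for laws on $\mathcal X$. The triangle inequality gives
$$W_1(\mu_{\hat\theta_n},\mu)=O_P(T^{3/4}n^{-1/2}).$$
By Assumptions 4.1 and 4.2, $\hat h=\sqrt n(\hat\theta_n-\theta_\star)$ satisfies $|\hat h|\le T$ with probability tending to one.

Uniformly for $|h|\le T$, Assumption 4.1 shows that $a_n\sqrt n\,W^{(\lambda_n)}(\mu_n',\mu_{\theta_\star+h/\sqrt n})$ differs by $o(1)$ from the convex function
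$$\mathcal M_n(h)=a_n\|\mathbb G_n+f_n-(h\cdot\dot\rho)\,dx\|_{(\lambda_n)}.$$

**Step 3: Quadratic expansion.** Put $Z_n=\int\Phi\,d(\mathbb G_n+f_n)=O_P(1)$. Fix $h$, and let $\psi_{n,h}$ be the centered potential of the measure in $\mathcal M_n(h)$. By Theorem 3.1 and (2), with probability tending to one $\mathcal M_n$ has at $h$ the subgradient
$$-a_n\int\psi_{n,h}\,\dot\rho=Ah-Z_n+o_P(1).$$
Subgradients at finitely many points of the segment $[0,h]$ bound $\mathcal M_n(h)-\mathcal M_n(0)$ above and below by Riemann sums. Hence
$$\mathcal M_n(h)-\mathcal M_n(0)+h\cdot Z_n\to\tfrac12h\cdot Ah\quad\text{in probability}.$$
For convex functions, pointwise convergence in probability to a finite deterministic limit is uniform on compact sets [23].

By Step 2, $\mathcal M_n(\hat h)\le\mathcal M_n(A^{-1}Z_n)+o_P(1)$. Convexity and the positive definiteness of $A$ then give
$$\hat h=A^{-1}Z_n+o_P(1)=\sqrt n\int\mathrm{IF}\,d\mu_n'+o_P(1).$$
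This is the stated expansion, with $\Delta_n=\int\mathrm{IF}\,d\nu_n$. The normal limit follows from the central limit theorem. ∎
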